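\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Counting Proof of Training-Conditional Coverage under Uniform Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pournaderi and Xiang~[2024] bounded the training-conditional miscoverage of
jackknife+, CV+, and full-conformal regions for uniformly stable learning
algorithms. Their proof approximates the entire distribution function of the
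residuals, and needs the Dvoretzky--Kiefer--Wolfowitz inequality with its
sharp constant. We give a shorter proof, under the same assumptions and with
slightly better constants. Counting the residuals above one fixed threshold
shows that the prediction region contains a non-random band with high
probability, and the coverage of that band is immediate. The only outside
result used is McDiarmid's inequality. The argument also improves the
dependence of the CV+ bound on the fold size and adapts to give a
dimension-free bound for ridge regression.
\end{abstract}

\section{Introduction and Problem Formulation}

Conformal methods turn a regression algorithm into a prediction region whose
coverage is guaranteed on average over the training
data~\cite{vovk2005}. To make this precise, let
$\Dv_n=(Z_1,\dots,Z_n)$ consist of i.i.d.\ points
$Z_i=(X_i,Y_i)\in\Xc\times\Yc$, where $\Yc\subseteq\Real$, and let $(X,Y)$ be
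an independent test point with the same law. Fix $\alpha\in(0,1)$. A region
$\hat C_\alpha$ built from $\Dv_n$ has miscoverage rate
\[
  P_e(\Dv_n):=\P\big(Y\notin\hat C_\alpha(X)\mid\Dv_n\big).
\]
A \emph{marginal} guarantee controls the mean of $P_e(\Dv_n)$. A
\emph{training-conditional} guarantee controls its upper tail, and so speaks
about the dataset actually at hand.

Split-conformal prediction has a guarantee of the second kind for every
algorithm~\cite{vovk2012}, whereas jackknife+ and full-conformal prediction
do not~\cite{bian2023}. Algorithmic stability restores
it~\cite{liang2023,amann2023}. For uniformly stable
algorithms~\cite{bousquet2002} with $p$ parameters, the main theorem of
Pournaderi and Xiang~\cite[Theorem~1]{px2024} states that, with probability
at least $1-\eps-\delta$,
\begin{multline}
  P_e^{\text{J+}}(\Dv_n)\le\alpha+\sqrt{\frac{\log(2/\delta)}{2n}}\\
  +2L_{n-1}\,c_{n-1}\frac{\kappa_2}{\kappa_1}
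  \bigg(1+\sqrt{\frac n2\log\frac{2p}{\eps}}\bigg).
  \label{eq:px}
\end{multline}
The constants are defined in Section~\ref{sec:main}. The same paper has
companion bounds for CV+ and full-conformal regions, and all three reappear
in~\cite{px2026}.

Our purpose is to prove these bounds more simply. The jackknife+ interval is
assembled from $n$ leave-one-out intervals, and it contains any set that lies
in more than $\alpha n$ of them. We exhibit such a set: a band around the
mean-parameter predictor, whose width is chosen \emph{before} the data are
drawn. Since the band is not random, conditioning on $\Dv_n$ has no effect on
its coverage.

\section{Background and Related Work}

Throughout, $[n]:=\{1,\dots,n\}$ and
\[
  k:=\lfloor\alpha(n+1)\rfloor .
\]
Thus $\lceil(1-\alpha)(n+1)\rceil=n+1-k$ and $k-1<\alpha n$. As in the proofs
of~\cite{px2024}, the score is the absolute residual.

\subsection{Full-Conformal}
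For a candidate point $(x,y)$, let $\hat\mu_{(x,y)}$ be the predictor trained
on $(Z_1,\dots,Z_n,(x,y))$, and compute its absolute residuals at these $n+1$
points. The full-conformal region~\cite{vovk2005} at $x$ consists of those
$y\in\Yc$ for which $|y-\hat\mu_{(x,y)}(x)|$ is at most the $(n+1-k)$-th
smallest of the $n+1$ residuals.

\subsection{Jackknife+ and CV+}
Let $\hat\mu^{-i}$ be the predictor trained without $Z_i$, and put
\[
  S_i^{\pm}(x):=\hat\mu^{-i}(x)\pm|Y_i-\hat\mu^{-i}(X_i)|,\qquad i\in[n].
\]
The jackknife+ interval~\cite{barber2021} runs from the $k$-th smallest of
the $S_i^-(x)$ to the $k$-th largest of the $S_i^+(x)$. It is all of $\Real$
when $k=0$. For CV+, one fixes a partition of $[n]$ into at least two folds
of size $m$ and uses the same formula, with $\hat\mu^{-i}$ trained without
the whole fold containing $i$.

\subsection{Earlier Proofs of Training-Conditional Coverage}
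\label{sec:earlier}
The proof of~\eqref{eq:px} in~\cite{px2024} has two parts. The first shows
that the fitted parameter concentrates around its mean. The second converts
this into coverage, along the lines of Bian and Barber's analysis of
CV+~\cite{bian2023}. It replaces the interval by a set defined through an
empirical $p$-value. A chain of inclusions then leads to the empirical
distribution function of the residuals and on to the population one, where
the probability integral transform applies. The empirical distribution
function is evaluated at a location that varies with the test point. It is
therefore controlled uniformly, by the Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality~\cite{dkw1956}. The constant in~\eqref{eq:px} comes from the sharp
form of that inequality, which is a substantial theorem of
Massart~\cite{massart1990} (see also~\cite{reeve2024}).

We keep the idea of the first part, which is due to~\cite{px2024}, and
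reprove it in a few lines. We replace the second part by a single count,
which acts directly on the endpoints of the interval. This removes the
$p$-value representation, the chain of inclusions, the integral transform,
and the DKW inequality.

Binomial counts at a population quantile are classical. They underlie Wilks's
tolerance limits~\cite{wilks1941} and Vovk's bound for split-conformal
prediction~\cite[Proposition~2a]{vovk2012}. Comparison with an oracle
interval is also a familiar device~\cite{lei2018,barber2021}. Our
contribution is the observation that these two devices suffice for the bounds
of~\cite{px2024}, although the same data both train and calibrate the
predictor.

Other stability-based analyses prove different statements. Liang and
Barber~\cite{liang2023} use exchangeability in an enlarged sample, under a
weaker stability assumption. For ridge regression, \cite{px2024} extracts
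the rate $n^{-1/5}$ from their bound for inflated regions. Cross-validation
intervals are studied in~\cite{steinberger2023,amann2023}, online
full-conformal prediction in~\cite{lrc2026}, and covariate shift
in~\cite{px2026,p2026}.

\section{Conditional Coverage Guarantees}\label{sec:main}

The model is a family of functions $\mu_\beta:\Xc\to\Real$ indexed by
$\beta\in\Real^p$. A training algorithm $T$ maps a finite sequence of data
points to a parameter. All maps are measurable, and $\|\cdot\|_\infty$ is the
supremum norm. For a sample size $N$, define
\begin{align*}
  \overline\beta_N&:=\E\,T(Z_1,\dots,Z_N),\\
  F_N(t)&:=\P\big(|Y-\mu_{\overline\beta_N}(X)|\le t\big),\qquad t\in\Real.
\end{align*}
The following assumptions are those of~\cite{px2024}. Each result uses them
only at the sample sizes whose constants appear in it.

\smallskip
\begin{assumption}[Uniform stability]\label{as:stab}
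If $D'$ is obtained by deleting one entry from any
$D\in(\Xc\times\Yc)^N$, then
\[
  \|\mu_{T(D)}-\mu_{T(D')}\|_\infty\le c_N/2 .
\]
\end{assumption}

\begin{assumption}[Bi-Lipschitz model]\label{as:lip}
There are constants $0<\kappa_1\le\kappa_2<\infty$ such that, for all
$\beta,\beta'$,
\[
  \kappa_1\|\beta-\beta'\|_\infty\le\|\mu_\beta-\mu_{\beta'}\|_\infty
  \le\kappa_2\|\beta-\beta'\|_\infty .
\]
\end{assumption}

\begin{assumption}[Bounded density]\label{as:dens}
$F_N$ has a density bounded by $L_N$. In particular, it is $L_N$-Lipschitz.
\end{assumption}
\smallskip

We take $\eps,\delta\in(0,1)$, since a failure probability of $\eps+\delta$
is otherwise no restriction. Write
\[
  h:=\sqrt{\frac{\log(1/\delta)}{2n}},\qquad
  \rho_N:=\frac{\kappa_2}{\kappa_1}\,c_N\sqrt{\frac N2\log\frac{2p}{\eps}} .
\]

\begin{theorem}[Jackknife+]\label{thm:jp}
If Assumptions~\ref{as:stab}--\ref{as:dens} hold, then with probability at
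least $1-\eps-\delta$,
\[
  P_e^{\text{J+}}(\Dv_n)\le\alpha+h+2L_{n-1}(c_{n-1}+\rho_{n-1}).
\]
\end{theorem}
\smallskip

This implies~\eqref{eq:px} term by term, because
$\log(1/\delta)<\log(2/\delta)$, $1\le\kappa_2/\kappa_1$, and $n-1<n$. The
complete proof is in Appendix~\ref{app:jp}. Changing one line of it gives the
bound for CV+.

\smallskip
\begin{corollary}[CV+]\label{cor:cv}
If Assumptions~\ref{as:stab}--\ref{as:dens} hold, then with probability at
least $1-\eps-\delta$,
\[
  P_e^{\text{CV+}}(\Dv_n)\le\alpha+h+2L_{n-m}(m\,c_{n-m}+\rho_{n-m}).
\]
\end{corollary}
\smallskip

In~\cite[Corollary~1]{px2024} the last term is the larger quantity
\[
  2mL_{n-m}\,c_{n-m}\frac{\kappa_2}{\kappa_1}
  \bigg(1+\sqrt{\frac n2\log\frac{2p}{\eps}}\bigg).
\]
When $c_N=O(1/N)$ and the other constants are fixed, the excess over $\alpha$
thus drops from $O(m/\sqrt n)$ to $O(m/n+1/\sqrt n)$, which vanishes whenever
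$m/n\to0$.

\smallskip
\begin{theorem}[Full-conformal]\label{thm:fc}
If Assumptions~\ref{as:stab}--\ref{as:dens} hold, then with probability at
least $1-\eps-\delta$,
\[
  P_e^{\text{full}}(\Dv_n)\le\alpha+h+L_n(c_{n+1}+2\rho_n).
\]
\end{theorem}
\smallskip

This is~\cite[Theorem~2]{px2024} with $\log(1/\delta)$ in place of
$\log(2/\delta)$. It is proved in Appendix~\ref{app:fc}.

\smallskip
\begin{remark}
The level $\alpha$ is fixed here, as it is in the statements
of~\cite{px2024}. The DKW inequality would supply one event that serves all
levels at once. Those statements do not ask for this, which is why one
threshold is enough.
\end{remark}

\section{Coverage Bounds for Ridge Regression}

Let $\Xc=\{x\in\Real^p:\|x\|_2\le b\}$, $\Yc=[-B,B]$, and
$\mu_\beta(x)=\beta^\top x$. For $\lambda>0$, let $T$ minimize
\[
  \frac1N\sum_{i=1}^N(y_i-\beta^\top x_i)^2+\lambda\|\beta\|_2^2 .
\]
Here $\kappa_2/\kappa_1=\sqrt p$, so the last term of~\eqref{eq:px} has order
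$\sqrt{p\log(2p/\eps)/n}$. In our proofs, the dimension enters only through
the radius $\rho_N$. For this model, a standard concentration argument for
Euclidean norms provides a radius that does not involve $p$
(Appendix~\ref{app:ridge}).

\smallskip
\begin{corollary}[Ridge regression]\label{cor:ridge}
Under Assumption~\ref{as:dens}, the three bounds of Section~\ref{sec:main}
hold for ridge regression with $c_N=2b^2B(2+b^2/\lambda)/(\lambda N)$,
$N\ge2$, and with $\rho_N$ replaced by
\[
  \rho_N':=c_N\sqrt{N/2}\,\Big(1+\sqrt{\log(1/\eps)}\Big).
\]
\end{corollary}
\smallskip

If $L_N\le L$ for all $N$, the jackknife+ and full-conformal miscoverage
rates are therefore at most
\[
  \alpha+O\Big(n^{-1/2}\big(1+\sqrt{\log(1/\delta)}
  +\sqrt{\log(1/\eps)}\big)\Big)
\]
with probability at least $1-\eps-\delta$. The implied constant depends only
on $b$, $B$, $\lambda$, and $L$.

\section{Conclusion}

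The coverage bounds of~\cite{px2024} follow from two events: enough training
points have a residual above a fixed threshold, and every fitted predictor is
near a fixed function. One inequality bounds the failure probability of each.
When both occur, the triangle inequality places a non-random band inside the
prediction region, so no uniform approximation of a distribution function is
needed.

\appendices
\onecolumn

\section{Proof for Jackknife+}\label{app:jp}

We use McDiarmid's inequality~\cite{mcdiarmid1989} in the following form. Let
$g$ be a real function of $N$ independent random variables that changes by at
most $c>0$ when any one of them is replaced. Then
\begin{equation}
  \P\Big(g-\E g\ge c\sqrt{(N/2)\log(1/\eta)}\Big)\le\eta,\qquad 0<\eta<1 .
  \label{eq:mcd}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:jp}]
Put $N=n-1$ and $\overline\mu=\mu_{\overline\beta_N}$. We may assume
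$\alpha+h<1$, as the bound is trivial otherwise. Since $F_N$ is continuous,
there is a non-random $q$ with $1-F_N(q)=\alpha+h$. Call $i\in[n]$
\emph{large} if $|Y_i-\overline\mu(X_i)|>q$.

\smallskip
\emph{Step 1: the count.}
The number of large indices is a sum of $n$ independent indicators and has
mean $\alpha n+nh$. Apply~\eqref{eq:mcd} to its negative, with $n$ variables,
$c=1$, and $\eta=\delta$. With probability at least $1-\delta$, the number
exceeds $\alpha n>k-1$, so at least $k$ indices are large.

\smallskip
\emph{Step 2: the radius.}
By Assumption~\ref{as:stab}, two samples of size $N$ that agree after one
deletion from each give predictors within $c_N$ of each other. By
Assumption~\ref{as:lip}, replacing one data point therefore moves each
coordinate of $T(Z_2,\dots,Z_n)$ by at most $c_N/\kappa_1$.
Apply~\eqref{eq:mcd} with $\eta=\eps/(2p)$ to the $p$ coordinates and their
negatives. With probability at least $1-\eps$,
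\begin{equation}
  \|\hat\mu^{-1}-\overline\mu\|_\infty
  \le\kappa_2\,\|T(Z_2,\dots,Z_n)-\overline\beta_N\|_\infty\le\rho_N .
  \label{eq:radius}
\end{equation}
(If $c_N=0$, the parameter is constant and this is trivial.) Any two
leave-one-out samples also agree after one deletion from each,
so~\eqref{eq:radius} gives
$\|\hat\mu^{-i}-\overline\mu\|_\infty\le r:=c_N+\rho_N$ for all $i$.

\smallskip
\emph{Step 3: the band.}
With probability at least $1-\eps-\delta$, the conclusions of both steps
hold. Each large $i$ then has $|Y_i-\hat\mu^{-i}(X_i)|>q-r$, and hence, for
every $x$,
\[
  S_i^-(x)<\overline\mu(x)-(q-2r)
  \qquad\text{and}\qquad
  S_i^+(x)>\overline\mu(x)+(q-2r).
\]
There are at least $k$ such $i$, so the jackknife+ interval at $x$ contains
every $y$ with $|y-\overline\mu(x)|\le q-2r$. This band does not depend on
$\Dv_n$. Therefore, by Assumption~\ref{as:dens},
\begin{equation}
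  P_e(\Dv_n)\le 1-F_N(q-2r)\le 1-F_N(q)+2L_Nr=\alpha+h+2L_Nr ,
  \label{eq:band}
\end{equation}
whatever the sign of $q-2r$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:cv}]
Take $N=n-m$ in the proof above, and replace $(Z_2,\dots,Z_n)$ by the sample
on which $\hat\mu^{-1}$ is trained. Only the last sentence of Step~2 changes.
One passes from the complement of one fold to the complement of another by
$m$ exchanges of a single index, always listing the points in index order.
Consecutive samples agree after one deletion from each, so
$\|\hat\mu^{-i}-\hat\mu^{-1}\|_\infty\le mc_N$. Step~3 now applies with
$r=mc_N+\rho_N$.
\end{IEEEproof}

\section{Proof for Full-Conformal}\label{app:fc}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fc}]
Take $N=n$, and define $\overline\mu$, $q$, and the large indices as in
Appendix~\ref{app:jp}. Use Step~1, and apply the derivation
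of~\eqref{eq:radius} to $T(\Dv_n)$. With probability at least
$1-\eps-\delta$, at least $k$ indices are large and
$\|\mu_{T(\Dv_n)}-\overline\mu\|_\infty\le\rho_n$. On this event,
Assumption~\ref{as:stab} gives
$\|\hat\mu_{(x,y)}-\overline\mu\|_\infty\le r:=c_{n+1}/2+\rho_n$ for all
$(x,y)\in\Xc\times\Yc$. If $|y-\overline\mu(x)|\le q-2r$, then every large
$i$ satisfies
\[
  |y-\hat\mu_{(x,y)}(x)|\le q-r<|Y_i-\hat\mu_{(x,y)}(X_i)| .
\]
At least $k$ of the $n+1$ residuals thus exceed that of $(x,y)$, so $y$
belongs to the full-conformal region at $x$. The region again contains the
band, and~\eqref{eq:band} follows with $2r=c_{n+1}+2\rho_n$.
\end{IEEEproof}

\section{Proof for Ridge Regression}\label{app:ridge}

This appendix is not needed for the results of Section~\ref{sec:main}.

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:ridge}]
In this model, $\|\mu_\beta-\mu_{\beta'}\|_\infty=b\|\beta-\beta'\|_2$. Let
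$\beta$ be fitted on $N$ points, let $\beta'$ be fitted without the $i$-th
point, and put $A=\sum_{j=1}^N(x_jx_j^\top+\lambda I)\succeq N\lambda I$. The
normal equations give $\|\beta'\|_2\le bB/\lambda$ and
\[
  A(\beta-\beta')=y_ix_i-(x_ix_i^\top+\lambda I)\beta' .
\]
Hence $b\|\beta-\beta'\|_2\le b^2B(2+b^2/\lambda)/(\lambda N)=c_N/2$, which
is Assumption~\ref{as:stab}.

Now let $g=b\,\|T(Z_1,\dots,Z_N)-\overline\beta_N\|_2$, the supremum distance
between the fitted predictor and $\mu_{\overline\beta_N}$. Replacing one
point moves the vector $bT$ by at most $c_N$ in Euclidean norm, and so
changes $g$ by at most $c_N$. The Efron--Stein
inequality~\cite[Theorem~3.1]{blm2013} states that a square-integrable
function $f$ of independent variables satisfies
$\operatorname{Var}f\le\frac12\sum_i\E(f-f^{(i)})^2$, where $f^{(i)}$ is
computed with the $i$-th variable replaced by an independent copy. Summing
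this over the coordinates of $bT$ gives $\E g^2\le Nc_N^2/2$, so
$\E g\le c_N\sqrt{N/2}$. By~\eqref{eq:mcd}, $g\le\rho_N'$ with probability at
least $1-\eps$. Use this bound in place of~\eqref{eq:radius} in the three
proofs above.
\end{IEEEproof}

\end{document}
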